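\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1.}\em}{\smallskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Poi}{\mathbf{Poi}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Sel}{\textsf{Selection}}
\newcommand{\Count}{\textsf{Count}}
\newcommand{\Audit}{\textsf{Audit}}

\title{Generalized Private Selection with Optimal Growth of $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private selection returns a high-scoring output of one of $k$ private algorithms while multiplying their parameter $\eps$ by only a constant. The additive parameter fares worse. For $(\eps,\delta_0)$-DP candidates, the framework of Cohen, Lyu, Nelson, Sarl\'os and Stemmer (ITCS 2023) makes $c$ selections with confidence $1-\beta$ at privacy cost $(2c+\gamma)\eps$, and multiplies $\delta_0$ by about $k\beta^{-1/\gamma}$. Later frameworks also lose a factor of $k$.

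We first show that this factor can be reduced. We prove a meta privacy theorem that, at the same cost $(2c+\gamma)\eps$, replaces $k$ by $k^{2c/(2c+\gamma)+o(1)}$ whenever $\beta\ge k^{-o(1)}$. Second, we show that no black-box procedure has a smaller exponent.

Finally, for one selection, we determine the optimal growth of $\delta$ for every $\gamma>0$ and every relation between $k$ and $\beta$, up to a factor $(k/\beta)^{o(1)}$. The optimal exponent is piecewise linear, with infinitely many pieces. The lower bounds hold when $\delta/\eps$ is polynomially small in $\beta/k$.
\end{abstract}

\section{Introduction}

A data analyst often has several differentially private algorithms for one task and wants to publish only the best result. Composition would charge for every run. \emph{Private selection} \cite{LT19,PS22,CLNSS23} avoids this: if the number of runs is suitably randomized, publishing the winner costs a constant multiple of $\eps$.

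We start from the framework of Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS23}. It draws a hidden pass probability $p$ with $\Pr[p\le x]=x^\gamma$. A selection call attempts each candidate $M_1,\dots,M_k$ a total of $\tau$ times, executes each attempt with probability $p$, and returns the best output. Their Theorem~1 states that $c$ calls with $(\eps,\delta_i)$-DP candidates are
\begin{equation}\label{eq:old}
\Big((2c+\gamma)\eps,\ \tau\sum\nolimits_i\delta_i\Big)\text{-DP}.
\end{equation}
So the additive parameter is still charged once per attempt. If every $\delta_i$ equals $\delta_0$, the guarantee is empty once there are $1/\delta_0$ candidates.

For that algorithm the loss is real. With probability $\delta_0$, a run may reveal the data and report a huge score, and such a run wins. However, it is an outlier among the runs of its own candidate. Algorithm~\ref{algo:trim} uses this observation: it discards a random number of the best runs of each candidate before comparing them. The new parameter $r\ge1$ controls the distribution of this number.

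\begin{algorithm}[ht]
\caption{Private Selection with Trimming}\label{algo:trim}
\DontPrintSemicolon
\SetKwProg{Init}{initialize}{:}{}
\SetKwProg{Fn}{Function}{:}{}
\KwIn{A dataset $D$. Real parameters $\gamma>0$, $r\ge1$, $\kappa\ge1$.}
\Init{}{
Draw $p\in[0,1]$ with distribution function $x^\gamma$, and set $W\gets\lceil r\kappa^{1/r}\rceil$\;
Let $w$ be the distribution on $\{0,\dots,W-1\}$ with $w_j\propto(j+r)^{r-1}$\;}
\Fn{$\Sel(\tau,M_1,\dots,M_k)$}{
\For{$i=1,\dots,k$}{
Run $M_i(D)$ independently $\Poi(p\tau W)$ times\;
Draw $J_i\sim w$ and discard the best $J_i$ of these runs (all, if there are fewer)\;}
\KwRet{the best remaining run, or $\perp$ if none remains}}
\end{algorithm}

\paragraph*{Meta Privacy Theorem.} The candidates in each call may depend on earlier answers.

\begin{theorem}[Guarantee for trimmed selection]\label{theo:meta}
Consider $c$ calls to Algorithm~\ref{algo:trim} with fixed parameters $\tau_1,\dots,\tau_c$. Suppose that in each call $M_i$ is $(\eps,\delta_i)$-DP, where $\max_i\delta_i\le\delta_0$ and $\sum_i\delta_i\le\kappa\delta_0$. Then the list of answers is
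\[
\Big((2rc+\gamma)\eps,\ \ 22\,r\,(\tau_1+\dots+\tau_c)\,\kappa^{1/r}\delta_0\Big)\text{-DP}.
\]
Moreover, fix $q>0$, and suppose that in a call with parameter $\tau$ some candidate scores at least $t$ with probability at least $q$. Then the answer scores at least $t$, except with probability at most $\max\{1,\Gamma(1+\gamma)\}\,(\tau q)^{-\gamma}$.
\end{theorem}

One may always take $\kappa=k$. The case $r=1$ recovers \eqref{eq:old} up to the constant $22$, and a larger $r$ replaces $k$ by $k^{1/r}$. The utility bound does not depend on $r$. Since $r$ need not be an integer, we can pay for it by lowering $\gamma$, which leaves the total multiple of $\eps$ unchanged. We do this in Section~\ref{sec:apps}.

\subsection{Relation to Prior Work}

\paragraph{Comparison with prior private selection algorithms.}
Liu and Talwar \cite{LT19} introduced selection from private candidates and showed that a factor of about $2$ in $\eps$ is necessary. Papernot and Steinke \cite{PS22} analyzed further distributions for the number of runs, including under R\'enyi DP. After \cite{CLNSS23} came target charging \cite{CL23}, bounds through privacy profiles \cite{KRW24}, and ex-post guarantees \cite{GKKKMZ25}. Where these works give guarantees for approximate-DP candidates, the additive parameter grows at least linearly with the number of runs; see for example \cite[Lemma~2.6]{CL23} and \cite[Theorem~5.2]{KRW24}. We know of no earlier bound for general candidates that is sublinear in $k$. The shared variable $p$, and the coupling of $p$ with $pe^{-\eps}$ in our proof, are taken from \cite{CLNSS23}.

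Talwar \cite{Tal25} proved that privacy cost $C\eps$ and confidence $1-\beta$ require $k\beta^{-\Omega(1/C)}$ runs. Our results show that $\delta/\delta_0$ can be polynomially smaller than the number of runs. Our lower bounds use the basic oracle model of \cite{Tal25} and build on the group privacy arguments of \cite{LT19,Tal25}.

\paragraph{Comparison with private testing.}
The closest work in technique is by Chaturvedi, Henzinger and Upadhyay \cite{CHU26}. They improve the testing procedure of \cite{CLNSS23} by counting successes among a Poisson number of runs, and they obtain pure DP even from approximate-DP tests. As in \cite{LT19}, their accuracy loss is a power of the number of tests, with an exponent that falls as the privacy budget grows. Our algorithms also rest on Poisson counts. The difference is that a test releases a bit, while a selection releases an actual output of a candidate. Our lower bounds show that $\delta$ then cannot be removed.

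\subsection{Applications: Better-than-Median Selection}\label{sec:apps}

We measure utility as in \cite{LT19,CLNSS23,Tal25}. A \emph{run} consists of the index of a candidate, a solution, and a real score. The \emph{median} of a candidate is the largest $t$ such that it scores at least $t$ with probability at least $1/2$.

\begin{definition}[Selection procedure]\label{def:proc}
A \emph{selection procedure} answers $c$ adaptive calls, each with $k$ candidates. It accesses the candidates and the dataset $D$ only by running candidates on $D$, almost surely a finite number of times. It answers each call with a run from that call, or with $\perp$.

It is \emph{$\beta$-accurate} if, with probability at least $1-\beta$, every answer is a run whose score is at least the largest median in its call. It has \emph{cost $(C\eps,\delta)$} if it is $(C\eps,\delta)$-DP whenever all candidates are $(\eps,\delta_0)$-DP, on any space of datasets.
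\end{definition}

From now on $\beta\le1/2$, and hidden constants depend only on $c$ and $\gamma$. We write
\[
C=2c+\gamma,\qquad K=\ln k,\qquad B=\ln(1/\beta),\qquad b=B/\gamma,\qquad S=K+B.
\]
The algorithm of \cite{CLNSS23} needs $\tau=\Theta(\beta^{-1/\gamma})$ to be $\beta$-accurate. So \eqref{eq:old} gives cost $(C\eps,\delta)$ with $\delta=\Theta(k\beta^{-1/\gamma}\delta_0)$.

\begin{theorem}\label{theo:many}
For every $c\ge1$ and $\gamma>0$ there is a constant $A$ such that the following hold.
\begin{itemize}
\item[(a)] There is a $\beta$-accurate procedure that, for all $\eps$ and $\delta_0$, has cost $(C\eps,\delta)$ with
\[
\delta\le k^{2c/(2c+\gamma)}\,\beta^{-1/\gamma}\,\delta_0\cdot e^{O(1+\sqrt{KB})}.
\]
\item[(b)] Let $S\ge A$, $\eps\in(0,1]$, $\delta_0>0$ and $\delta\le\eps(\beta/k)^A$. If a $\beta$-accurate procedure has cost $(C\eps,\delta)$, then
\[
\delta\ge k^{2c/(2c+\gamma)}\,\beta^{-1/\gamma}\,\delta_0\cdot S^{-O(1)}.
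\]
\end{itemize}
\end{theorem}

For example, one selection at cost $3\eps$ and constant confidence needs only $\delta=k^{2/3+o(1)}\delta_0$. It can therefore handle about $\delta_0^{-3/2}$ candidates, where \eqref{eq:old} stops at $\delta_0^{-1}$.

\subsection{The Optimal Trade-off for One Selection}

The bounds of Theorem~\ref{theo:many} differ polynomially when $K$ and $B$ are comparable. For $c=1$ we close this gap, by improving both bounds. With $j$ ranging over integers, define
\begin{equation}\label{eq:Lstar}
L^*=b+K-\max\Big\{0,\ \max_{j>1/\gamma}\ \frac{\gamma-1/j}{2+\gamma}\,\big(K-2(j-1)b\big)\Big\}.
\end{equation}

\begin{theorem}\label{theo:one}
Let $c=1$. For every $\gamma>0$ there is a constant $A$ such that the following hold for $S\ge A$.
\begin{itemize}
\item[(a)] There is a $\beta$-accurate procedure that, for all $\eps$ and $\delta_0$, has cost $((2+\gamma)\eps,\delta)$ with $\delta\le e^{L^*+O(S^{2/3})}\delta_0$. Its expected number of runs is $(k/\beta)^{O(1)}$.
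\item[(b)] Let $\eps\in(0,1]$, $\delta_0>0$ and $\delta\le\eps(\beta/k)^A$. If a $\beta$-accurate procedure has cost $((2+\gamma)\eps,\delta)$, then $\delta\ge e^{L^*-O(S^{2/3})}\delta_0$.
\end{itemize}
\end{theorem}

The bound \eqref{eq:old} corresponds to the exponent $b+K$. Up to factors $(k/\beta)^{o(1)}$, the two compare as follows.
\begin{itemize}
\item For $\gamma>1$, the term $j=1$ replaces $k\beta^{-1/\gamma}$ by $k^{3/(2+\gamma)}\beta^{-1/\gamma}$, at every confidence level. For instance, at cost $6\eps$ and $\beta=1/k$, the factor $k^{5/4}$ becomes $k^{3/4}$, and this is optimal.
\item For $\gamma\le1$, the exponent $b+K$ is optimal exactly when $K\le2\lfloor1/\gamma\rfloor\, b$.
\end{itemize}

\begin{remark}
For $c\ge2$ and $K=\Theta(B)$, we leave the exact exponent open. The lower bounds do not cover large $\delta$, or procedures that inspect the code of the candidates or run them on other datasets. Our algorithms use more runs than that of \cite{CLNSS23}; for Algorithm~\ref{algo:trim} the factor is $W$.
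\end{remark}

\paragraph*{Proof intuition.}
Suppose a procedure often returns a run from the top $e^{-L}$ fraction of its candidate's distribution. That fraction can hide a leak of mass $\delta_0$, so $\delta\gtrsim e^L\delta_0$. The procedure must therefore prefer one candidate that often scores well to $k$ candidates that rarely do. Trimming creates this preference at an extra cost of $2(r-1)\eps$, and confidence costs another $\gamma\eps$.

In Theorem~\ref{theo:one} the same budget pays for both. Typical values of the hidden variable pay only for trimming, and unlikely values pay only for confidence. The best trimming rule then follows a staircase. The steps of this staircase also give the layers of the hard instance.

\section{Proof of the Privacy Theorem}

\subsection{Preliminaries}

We break ties by attaching an independent uniform number to each run, which does not affect the privacy of the candidates. Write $y'\succ y$ if $y'$ is better than $y$. Fix neighboring datasets $D,D'$. Let $Q_i$ be the law of $M_i(D)$, and let $G_i(y)=Q_i\{y':y'\succ y\}$. Primed versions of data-dependent objects refer to $D'$. We use four standard facts.
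\begin{itemize}
\item[(F1)] If a finite measure $\nu$ has a density with respect to $\sum_iQ_i$, then $y\mapsto\nu\{y':y'\succ y\}$ maps $\nu$ to Lebesgue measure on $[0,|\nu|]$, where $|\nu|$ is the total mass.
\item[(F2)] For $h\ge0$, we have $\int h\,dQ_i\le e^\eps\int h\,dQ_i'+\delta_i\sup h$.
\item[(F3)] If $x\le1$, $\xi,\delta\ge0$ and $x\le e^\xi x'+\delta$, then $x\le x'+\xi+\delta$. (Multiply by $e^{-\xi}$.)
\item[(F4)] For $N\sim\Poi(\mu)$ and a bounded sequence $(a_n)$, we have $\frac{d}{d\mu}\Ex[a_N]=\Ex[a_{N+1}-a_N]$ and $\mu\frac{d}{d\mu}\Ex[a_N]=\Ex[N(a_N-a_{N-1})]$.
\end{itemize}
The next lemma takes the place of a union bound over candidates.

\begin{lemma}\label{lem:sort}
Let $z_1,\dots,z_k$ map runs to $[0,1]$, with $z_i(y')\le z_i(y)$ whenever $y'\succeq y$. Then
\[
\sum_i\ \sup_y\ z_i(y)\prod_{j\ne i}(1-z_j(y))\le1.
\]
\end{lemma}

\begin{proof}
Choose any $y_1,\dots,y_k$, and renumber so that $y_1\succeq\dots\succeq y_k$. The $i$-th term, evaluated at $y_i$, is at most $z_i(y_i)\prod_{j<i}(1-z_j(y_j))$. These bounds sum to $1-\prod_j(1-z_j(y_j))$.
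\end{proof}

\subsection{Proof of Theorem~\ref{theo:meta}}

\begin{proof}
Set $w_j=0$ for $j\ge W$. Since $\sum_{j<W}(j+r)^{r-1}\ge W^r/r$, we have $w_0\le(r/W)^r\le1/\kappa$. We also have $w_{j+1}\le e\,w_j$, and $w_{j-1}\ge(1-\frac{r-1}{j})w_j$ for $j\ge1$.

For independent $N\sim\Poi(\mu)$ and $J\sim w$, let $F(\mu)=\Pr[N>J]$. Its derivative is $f(\mu)=\Ex[w_N]>0$. By (F4), $df/d\mu\le2f$ and $\mu\,df/d\mu\le(r-1)f$. Integrating, for $x\ge0$ we get
\begin{equation}\label{eq:f}
f(\mu+x)\le e^{2x}f(\mu),\qquad f(e^x\mu)\le e^{(r-1)x}f(\mu),\qquad f(\mu)\le w_0+2F(\mu).
\end{equation}

Consider one call and fix $p$. Put $\lambda=p\tau W$, $\lambda'=\lambda e^{-\eps}$ and $u=\lambda\delta_0$. Let $P$ be the law of the answer on $(D,p)$, and let $P'$ be its law on $(D',pe^{-\eps})$. We claim that every event $E$ satisfies
\begin{equation}\label{eq:onecall}
P(E)\le e^{2r\eps}P'(E)+11u.
\end{equation}
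We may assume $u\le1/3$. Let $\mu_i=\lambda G_i(y)$ and $\mu_i'=\lambda'G_i'(y)$. A run $y$ of $M_i$ is returned when exactly $J_i$ runs of $M_i$ beat it, and at most $J_j$ runs of each other $M_j$ beat it. So $P(\perp)=(1-F(\lambda))^k$, and on runs of $M_i$ the density of $P$ with respect to $Q_i$ is
\[
h_i(y)=\lambda f(\mu_i)\prod_{j\ne i}(1-F(\mu_j)).
\]

\paragraph{Adding phantom runs.}
For the analysis only, give each $M_j$ another $\Poi(\lambda\delta_j)$ runs that beat all real runs. Call the resulting law $\hat P$. Its density $\hat h_i$ on real runs is $h_i$ with each $\mu_j$ replaced by $\hat\mu_j=\mu_j+\lambda\delta_j$. By \eqref{eq:f}, a phantom run is returned with probability at most
\[
\sum_jF(\lambda\delta_j)\le e^{2u}w_0\lambda\sum_j\delta_j\le2u.
\]
Also $\hat h_i\le e^{2u}h_i$ and $\hat P(\perp)\le P(\perp)$. Let $\bar E$ be the complement of $E$ among the non-phantom outcomes. Then (F3) gives $\hat P(\bar E)\le P(\bar E)+2u$, and hence
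\begin{equation}\label{eq:phantom}
P(E)\le\hat P(E)+4u.
\end{equation}

\paragraph{Changing the dataset.}
Privacy of the candidates gives $\mu_j'\le\hat\mu_j\le e^{2\eps}\mu_j'+2u$. Thus $1-F(\hat\mu_j)\le1-F(\mu_j')$. To compare the values of $f$, move from $\mu_i'$ to $\min\{\hat\mu_i,e^{2\eps}\mu_i'\}$ multiplicatively, and then to $\hat\mu_i$ additively. By \eqref{eq:f}, $f(\hat\mu_i)\le e^{2(r-1)\eps+4u}f(\mu_i')$. Therefore
\[
\hat h_i\le e^{(2r-1)\eps+4u}h_i',\qquad\hat P(\perp)\le P'(\perp).
\]
The last inequality of \eqref{eq:f}, and Lemma~\ref{lem:sort} with $z_i=F(\hat\mu_i)$, give
\[
\sum_i\delta_i\sup\hat h_i\le\lambda\Big(w_0\sum_i\delta_i+2\delta_0\Big)\le3u.
\]
By (F2), $\hat P(E)\le e^{2r\eps+4u}P'(E)+3u$. Together with \eqref{eq:phantom} and (F3), this proves \eqref{eq:onecall}.

\paragraph{Wrap-up.}
Fix the analyst's coins, and let $\delta=11W\delta_0(\tau_1+\dots+\tau_c)$. By \eqref{eq:onecall}, after any history the measure $\min\{P,e^{2r\eps}P'\}$ has mass at least $1-11u$. Composing these measures over the $c$ calls gives a measure on transcripts of mass at least $1-\delta$. It is bounded by the transcript law on $(D,p)$, and by $e^{2rc\eps}$ times the transcript law on $(D',pe^{-\eps})$. So for every set $E$ of transcripts,
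\[
\Pr_D[E]\le\delta+e^{2rc\eps}\int_0^1\Pr_{D',pe^{-\eps}}[E]\,\gamma p^{\gamma-1}dp\le\delta+e^{(2rc+\gamma)\eps}\Pr_{D'}[E].
\]
Since $W\le2r\kappa^{1/r}$, the privacy claim follows.

\paragraph{Utility.}
A call succeeds if some candidate has $W$ runs scoring at least $t$. Given $p$ and the history, it therefore fails with probability at most $\Pr[\Poi(p\tau Wq)<W]=\Pr[X>p\tau q]$, where $X$ is the average of $W$ independent standard exponential variables. Averaging over $p$ bounds this by $\Ex[X^\gamma](\tau q)^{-\gamma}$. By Jensen's inequality, $\Ex[X^\gamma]$ is at most $1$ if $\gamma\le1$, and at most $\Gamma(1+\gamma)$ if $\gamma\ge1$.
\end{proof}

\section{Proofs for Applications}

\subsection{Better-than-Median Selection}

\begin{reminder}{Theorem~\ref{theo:many}(a)}
Cost $(C\eps,\delta)$ is achievable with $\delta\le\delta_0\exp\big(b+2cK/C+O(1+\sqrt{KB})\big)$.
\end{reminder}

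\begin{proof}
Run Algorithm~\ref{algo:trim} with $\gamma'=\gamma\min\{1,\sqrt{B/K}\}$ in place of $\gamma$, and with
\[
r=\frac{C-\gamma'}{2c},\qquad\kappa=k,\qquad\tau=2(1+\gamma)(c/\beta)^{1/\gamma'}.
\]
Since $\Gamma(1+\gamma')\le(1+\gamma)^{\gamma'}$, Theorem~\ref{theo:meta} shows that each call fails with probability at most $\beta/c$. The cost is $(C\eps,22cr\tau k^{1/r}\delta_0)$. Finally, $K/r\le(2c+\gamma')K/C$ and $\gamma'K\le\gamma\sqrt{KB}$, while $\ln\tau\le b+O(1+\sqrt{KB})$ because $B\ge\ln2$.
\end{proof}

\subsection{Tools for Lower Bounds}\label{sec:tools}

Fix a $\beta$-accurate procedure of cost $(C\eps,\delta)$. Assume $\eps\le1$, $S\ge A$ and $\delta\le\eps e^{-AS}$, for a large constant $A$. We only use non-adaptive calls.

\paragraph*{Paths.}
Suppose each candidate is given a sequence of laws $Q^0,\dots,Q^n$, in which consecutive laws have likelihood ratios in $[e^{-\eps},e^\eps]$. On a dataset in $\{0,1\}^n$ of Hamming weight $l$, let it sample from $Q^l$. These candidates are $\eps$-DP. So group privacy gives, for any event $E$ and the two ends of the path,
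\begin{equation}\label{eq:group}
\Pr\nolimits_0[E]\le e^{Cn\eps}\big(\Pr\nolimits_n[E]+n\delta\big).
\end{equation}
If $q\le q'\le1/2$, then $(1-q)/(1-q')\le q'/q$. So when a path changes a part of a law whose mass stays at most $1/2$, and rescales the rest, we only need to check the ratios on that part.

\paragraph*{Reduction to $k\ge S^2$.}
Suppose $k<S^2$, and let $k_1=\lceil S^3\rceil$. Given $k_1$ candidates, pass $k$ copies of their uniform mixture to the procedure. The cost is unchanged. The mixture reaches the largest median with probability at least $1/(2k_1)$, and a path of length $\lceil(\ln k_1)/\eps\rceil$ raises this probability to $1/2$ if it is smaller. By \eqref{eq:group}, the new procedure is $\beta_1$-accurate for $\beta_1=2e^Ck_1^C\beta\le1/2$.

The exponents claimed in Theorems~\ref{theo:many}(b) and~\ref{theo:one}(b) lie in $[b,b+K]$. Passing to $(k_1,\beta_1)$ changes them, and $S$, by $O(\ln S)$. After enlarging $A$, we may thus assume $k\ge S^2$.

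\paragraph*{Hard instances.}
Each candidate $i$ has a \emph{level}, which is a positive integer, and a \emph{depth} $x_i\in[0,\infty]$. With probability $e^{-x_i}/2$ it outputs a \emph{hit}: a uniform solution in $[0,1)$, with score equal to its level. Otherwise it outputs a fixed solution with score $0$. The median of a candidate of depth $0$ is its level. Unused candidates always have depth $\infty$.

For a tuple $\bi$ containing one candidate from each call, let $\pi_\bi(x)$ be the probability that the answers are hits of these candidates.

\begin{lemma}\label{lem:delete}
Suppose each call has a candidate of depth $0$. If the probability that all answers are hits of candidates of depth less than $L$ is at most $1/8$, then $\delta\ge e^L\delta_0/4$.
\end{lemma}

\begin{proof}
Call a hit \emph{deep} if its candidate has depth at least $L$. By accuracy, all answers are hits with probability at least $1/2$. So some answer is a deep hit with probability at least $3/8$.

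Split $[0,1)$ into $\lceil e^{-L}/\delta_0\rceil$ equal intervals, and fix one interval $I$. On a neighboring dataset, let the candidates replace each deep hit whose solution is in $I$ by the output of score $0$. On these two datasets the candidates are $(0,\delta_0)$-DP, and on the second such a hit is never returned. On the first, some answer is therefore such a hit with probability at most $\delta$. Summing over $I$ gives $3/8\le\delta+\delta e^{-L}/\delta_0$. As $\delta\le1/8$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:move}
Let $x,x'$ be depth vectors that differ by at most $d$ in each coordinate. For every tuple $\bi$ of candidates of finite depth,
\[
\pi_\bi(x)\le\exp\Big(2C+(C-c)d+\sum_{i\in\bi}(x_i'-x_i)\Big)\,\pi_\bi(x')+e^{O(d+1)}\delta/\eps.
\]
\end{lemma}

\begin{proof}
Split $[0,1)$ into $N$ equal cells. For each $i\in\bi$, let $U_i$ contain the left or the right half of each cell, with all choices independent and uniform. Let $E$ be the event that the answers are hits of the candidates $i\in\bi$, each with its solution in $U_i$. On the instance $x$, the probability of $E$, averaged over the sets, is $2^{-c}\pi_\bi(x)$.

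Now modify the instance $x'$. A hit of $i\in\bi$ is uniform in $U_i$ with probability $\theta_i=e^{x_i'-x_i-d}/2\le1/2$, and is otherwise uniform outside $U_i$. Between $x$ and this instance, the mass of hits in $U_i$ falls by a factor $e^d$, and the mass of other hits changes by a factor of at most $2e^d$. Interpolate all these masses geometrically in $n=\lceil(d+1)/\eps\rceil$ steps. By convexity, each candidate's total mass of hits stays at most $1/2$. So \eqref{eq:group} applies, with $n\eps\le d+2$.

It remains to find the average probability of $E$ on the modified instance. A hit of $i$ is generated by choosing a cell, tossing a coin of bias $\theta_i$, and choosing a point in the corresponding half of the cell. On the first visit to a cell, the point is uniform and independent of the coin, because $U_i$ is random. Until a cell is visited twice, the execution thus has the law of an execution on $x'$ with independent, unseen coins. That execution almost surely sees finitely many distinct points, so its probability of visiting a cell twice tends to $0$ as $N\to\infty$. Hence the average probability of $E$ tends to $\pi_\bi(x')\prod_{i\in\bi}\theta_i$. Averaging \eqref{eq:group} and taking the limit gives
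\[
2^{-c}\pi_\bi(x)\le e^{C(d+2)}\Big(\pi_\bi(x')\prod_{i\in\bi}\theta_i+n\delta\Big).\qedhere
\]
\end{proof}

We apply Lemma~\ref{lem:move} to at most $k^c$ tuples, always with $d=O(S)$. For large $A$ the additive terms sum to $o(1)$, and we omit them below.

\subsection{The Lower Bound for Several Selections}

\begin{reminder}{Theorem~\ref{theo:many}(b)}
Under the assumptions above, $\ln(\delta/\delta_0)\ge b+2cK/C-O(\ln S)$.
\end{reminder}

\begin{proof}
Let $\sigma$ be a large constant multiple of $\ln S$. Put $L=b+2cK/C-2\sigma$ and $m=\lceil L\rceil=\Theta(S)$. In each call, form disjoint blocks $0,\dots,m$ of $n=\lfloor k/S^2\rfloor$ candidates. Block $t$ has level $t+1$. A uniformly random member, its \emph{leader}, has depth $t$, and the other members have depth $m$. Leaders are chosen independently.

Only leaders of blocks below $m$ have depth less than $L$. Let $\bi$ consist of the leaders of blocks $t_1,\dots,t_c<m$ in the respective calls, and let $t$ be the smallest of these numbers.

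\medskip\noindent\textbf{Case 1: $t\le b-\sigma$.} Reduce the depths of these $c$ leaders by $t$. In a call that attains the minimum, also give depth $0$ to the leader of block $t+1$. The tuple $\bi$ is now inaccurate, so $\pi_\bi(x')\le\beta$. Lemma~\ref{lem:move} with $d=t+1$ gives $\pi_\bi(x)=O(e^{\gamma t}\beta)=O(e^{-\gamma\sigma})$.

\medskip\noindent\textbf{Case 2: $t>b-\sigma$.} Let $d=(m-t)/2$, and give depth $m-d$ to all members of these $c$ blocks. Then $x'$ does not depend on which members are their leaders, so $\Ex[\pi_\bi(x')]\le n^{-c}$. Since $2d\le2cK/C-\sigma+1$, Lemma~\ref{lem:move} gives $\Ex[\pi_\bi(x)]=O(e^{Cd}n^{-c})=O(S^{2c}e^{-C\sigma/2})$.

\medskip
There are $O(S^c)$ choices of blocks, so these probabilities sum to $o(1)$ in expectation. Lemma~\ref{lem:delete} therefore applies to some choice of leaders.
\end{proof}

\section{Optimal Private Selection}

In this section we prove Theorem~\ref{theo:one}. Here $c=1$, $C=2+\gamma$, and $S$ is large. Put $\eta=S^{-1/3}$ and $\Delta=\eta^{-2}=S^{2/3}$. Note that $b+2K/C\le L^*\le b+K$, so $L^*=\Theta(S)$.

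For $a\ge b$, define the \emph{staircase} $V_a$ by $V_a(v)=0$ for $v\le0$ and
\[
V_a(v)=\gamma\min\{v/2-(j-1)b,\ j(a-b)\}\qquad\text{for }2(j-1)a\le v\le2ja,\quad j=1,2,\dots
\]
In each period of length $2a$, it rises with slope $\gamma/2$ for a length $2(a-b)$ and is then flat. It is nondecreasing and $(\gamma/2)$-Lipschitz, and it gains at most $\gamma(a-b)$ on any interval of length $2a$. Hence
\begin{equation}\label{eq:stair}
V_a(v+2s)-V_a(v)\le\gamma s-B\qquad\text{for all real $v$ and all }s\ge a.
\end{equation}
Both halves of the theorem use the following description of $L^*$, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:stair}
$L^*=\min\{a+v:\ a\ge b,\ v\ge0,\ v+V_a(v)\ge K\}$.
\end{lemma}

\subsection{The Audited Selection Algorithm}

Fix a minimizer $(a,v)$ in Lemma~\ref{lem:stair}, and set
\[
\gamma_1=\gamma-2C\eta,\quad\rho=\frac{\gamma_1-\eta}{2},\quad\theta=\frac{2\rho}{\gamma},\quad T=S^2e^{a/\theta},\quad\lambda=Te^{v/\theta},\quad\zeta=\frac{e^{-\Delta}}{S\lambda}.
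\]
Thus $1-O(\eta)\le\theta<1$. For $n\ge1$ and $z\ge0$, define
\[
\omega(n)=e^{-V_a(v-\theta\ln n)},\qquad\psi(z)=T\,\Ex\big[\omega(1+\Poi(\lambda z))\big],\qquad\Psi(z)=\int_0^z\psi.
\]
We need the following properties, which are also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:psi}
The function $\psi$ is positive and nondecreasing, and:
\begin{itemize}
\item[(a)] $\psi(tz)\le t^\rho\psi(z)$ for $t\ge1$, and $z\psi(z)\le(1+\rho)\Psi(z)$.
\item[(b)] $\psi(e^{2s}z)\le O(\beta)\,e^{2\rho s}\psi(z)$ for $s\ge a/\theta$.
\item[(c)] $k\Psi(e^\Delta\zeta)\le1/4$ and $\Psi(e^{-a/\theta}/2)\ge2S$.
\end{itemize}
\end{lemma}

\paragraph*{The algorithm.}
Let $g_j(y)=G_j(y)+\zeta$ and $s_+=\max\{s,0\}$. We use two subroutines, each with fresh randomness.
\begin{itemize}
\item $\Count(j,y,t)$ makes $\Poi(t)$ runs of $M_j$, counts those that beat $y$, and adds an independent $\Poi(t\zeta)$. The result has law $\Poi(tg_j(y))$.
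\item $\Audit(j,y,t)$ passes with probability $\omega(1+\Count(j,y,\lambda t))$. Overall, it passes with probability $\psi(tg_j(y))/T$.
\end{itemize}
An outlier tends to fail the audit of its own candidate. The variable $e^{-s}$ below plays the role of the pass probability.

\begin{algorithm}[ht]
\caption{Audited Selection}\label{algo:audit}
\DontPrintSemicolon
\While{true}{
Draw $s\in[-\Delta,\infty)$ with density proportional to $e^{-s-\gamma_1s_+}$\;
Draw $i\in[k]$ uniformly and $y\sim M_i(D)$, and perform $\Audit(i,y,e^{|s|})$\;
\For{$j=1,\dots,k$}{
$N_j\gets\Count(j,y,Te^{-s})$\;
Perform $\Audit(j,y,ue^{-s})$ $N_j$ times, each with a fresh uniform $u\in[0,1]$\;}
\lIf{the first audit passed and all the others failed}{\KwRet{$y$}}}
\end{algorithm}

\subsection{Analysis}

\begin{reminder}{Theorem~\ref{theo:one}(a)}
There is a $\beta$-accurate procedure of cost $(C\eps,e^{L^*+O(\Delta)}\delta_0)$ that makes $(k/\beta)^{O(1)}$ runs in expectation.
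\end{reminder}

\begin{proof}
We analyze Algorithm~\ref{algo:audit}. Given $s$ and $y$, let $z=e^{-s}g_j(y)$. By Poisson thinning, the $N_j$ audits all fail with probability $\exp(-z\int_0^1\psi(uz)\,du)=e^{-\Psi(z)}$. Define
\[
\Phi_s(y)=\sum_j\Psi(e^{-s}g_j(y)),\qquad h_{i,s}(y)=e^{-s-\gamma_1s_+}\,\psi\big(e^{|s|}g_i(y)\big)\,e^{-\Phi_s(y)}.
\]
Let $\nu_s=\sum_ih_{i,s}Q_i$, $\nu=\int_{-\Delta}^\infty\nu_s\,ds$ and $Z=|\nu|$. One iteration returns a run according to the measure $\nu/(kTZ_0)$, where $Z_0\le e^\Delta$ normalizes the density of $s$. So the answer has law $\nu/Z$.

\paragraph{Total mass.}
Let $\bar h_{i,s}=e^{-s}\psi(e^{-s}g_i)e^{-\Phi_s}$. By Lemma~\ref{lem:psi}(a,b) and $\gamma_1-2\rho=\eta$,
\begin{equation}\label{eq:compare}
h_{i,s}=\bar h_{i,s}\ \ (s\le0),\qquad h_{i,s}\le e^{-\eta s}\bar h_{i,s}\ \ (s\ge0),\qquad h_{i,s}\le O(\beta)e^{-\eta s}\bar h_{i,s}\ \ (s\ge a/\theta).
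\end{equation}
By (F1), the measure $\sum_ie^{-s}\psi(e^{-s}g_i)Q_i$ gives mass $\Phi_s(y)-k\Psi(e^{-s}\zeta)$ to the runs better than $y$. Applying (F1) again, we find that
\begin{equation}\label{eq:push}
\Phi_s\text{ maps }\sum_i\bar h_{i,s}Q_i\text{ to the measure }e^{-x}dx\text{ on }\big[k\Psi(e^{-s}\zeta),\ k\Psi(e^{-s}(1+\zeta))\big].
\end{equation}
So for $s\in[-\Delta,0]$, the mass $|\nu_s|$ does not depend on the data. It is at least $1/2$ by Lemma~\ref{lem:psi}(c). For $\nu_+=\int_0^\infty\nu_s\,ds$ we conclude that
\begin{equation}\label{eq:mass}
Z\ge\Delta/2,\qquad|\nu_+|\le1/\eta,\qquad Z'-Z=|\nu_+'|-|\nu_+|.
\end{equation}
The expected number of iterations is thus at most $kTe^\Delta$. Since $\Ex[e^{|s|}]=e^{O(\Delta)}$, each iteration makes $e^{O(S)}$ runs in expectation. Wald's identity gives the claimed number of runs.

\paragraph{Accuracy.}
If $y$ scores below the median of some $M_j$, then $g_j(y)\ge1/2$. By Lemma~\ref{lem:psi}(c), $\Phi_s(y)\ge2S$ for all $s\le a/\theta$. By \eqref{eq:compare} and \eqref{eq:push}, such runs have $\nu$-mass at most
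\[
(\Delta+1/\eta)e^{-2S}+O(\beta/\eta).
\]
Dividing by $Z$ bounds the failure probability by $4e^{-2S}+O(\eta\beta)\le\beta$.

\paragraph{Privacy.}
Put $\xi=\delta_0/\zeta$ and $\tilde\eps=\eps+\xi$. Then $g_j\le e^\eps g_j'+\delta_0\le e^{\tilde\eps}g_j'$, and likewise $g_j'\le e^{\tilde\eps}g_j$. We compare $s$ on $D$ with $s'=s+\tilde\eps$ on $D'$. Let $\alpha=s_+'-s_+\in[0,\tilde\eps]$, so that $|s'|-|s|=2\alpha-\tilde\eps$. Consider the three factors of $h_{i,s}/h_{i,s'}'$.
\begin{itemize}
\item The first equals $e^{\tilde\eps+\gamma_1\alpha}$.
\item We have $e^{|s|}g_i\le e^{2(\tilde\eps-\alpha)}e^{|s'|}g_i'$. By Lemma~\ref{lem:psi}(a) and $2\rho\le\gamma_1$, the second is at most $e^{\gamma_1(\tilde\eps-\alpha)}$.
\item We have $e^{-s'}g_j'\le e^{-s}g_j$ for every $j$, so the third is at most $1$.
\end{itemize}
The terms in $\alpha$ cancel, which is the reason for using $|s|$ in the first audit. We obtain $h_{i,s}\le e^{(1+\gamma_1)\tilde\eps}h_{i,s'}'$.

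For the additive term, write $\Psi_i=\Psi(e^{-s}g_i)$. Lemma~\ref{lem:psi}(a) and $g_i\ge\zeta$ give $\bar h_{i,s}\le\frac{1+\rho}{\zeta}\Psi_ie^{-\Phi_s}$. Since $\Psi_ie^{-\Psi_i}\le1-e^{-\Psi_i}$, Lemma~\ref{lem:sort} with $z_i=1-e^{-\Psi_i}$, together with \eqref{eq:compare}, yields
\[
\delta_0\sum_i\sup h_{i,s}\le(1+\rho)\,\xi\,e^{-\eta s_+}.
\]
Now apply (F2) and integrate over $s$. For every event $E$,
\begin{equation}\label{eq:unnorm}
\nu(E)\le e^{(2+\gamma_1)\tilde\eps}\nu'(E)+O(\xi\Delta).
\end{equation}

It remains to normalize. The shift maps $[0,\infty)$ into itself, so \eqref{eq:unnorm} also holds for $\nu_+$, and with $D,D'$ exchanged. With \eqref{eq:mass}, this gives
\[
Z'-Z\le(1-e^{-C\tilde\eps})|\nu_+'|+O(\xi\Delta)\le C\tilde\eps/\eta+O(\xi\Delta).
\]
Hence $Z'/Z\le\exp(2C\eta\tilde\eps+O(\xi))$. As $2+\gamma_1+2C\eta=C$, dividing \eqref{eq:unnorm} by $Z$ gives
\[
\nu(E)/Z\le e^{C\eps+O(\xi)}\,\nu'(E)/Z'+O(\xi).
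\]
By (F3), the algorithm is $(C\eps,O(\xi))$-DP. Finally, $\xi=S^3e^{\Delta+L^*/\theta}\delta_0=e^{L^*+O(\Delta)}\delta_0$.
\end{proof}

\subsection{The Matching Lower Bound}

\begin{reminder}{Theorem~\ref{theo:one}(b)}
Under the assumptions of Section~\ref{sec:tools}, $\ln(\delta/\delta_0)\ge L^*-O(\Delta)$.
\end{reminder}

\begin{proof}
Recall that we may assume $k\ge S^2$. Put $L=L^*-3\Delta$ and $m=\lceil L\rceil$. We again form blocks $0,\dots,m$, where block $t$ has level $t+1$ and a leader of depth $t$. The candidates are assigned to all the roles below by a uniformly random permutation.

If $t=m$ or $t\le b-\Delta$, the block contains only its leader. The leader of block $m$ has depth at least $L$. For $t<m$ with $t\le b-\Delta$, give depth $0$ to the leaders of blocks $t$ and $t+1$. Lemma~\ref{lem:move} with $d=t+1$ shows that a hit from block $t$ is returned with probability $O(e^{\gamma t}\beta)=O(e^{-\gamma\Delta})$.

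\paragraph{The remaining blocks.}
Let $b-\Delta<t<m$. For this block, set $a=t+\Delta>b$ and $v=L^*-\Delta-a>\Delta$. Since $a+(v+\Delta)=L^*$, Lemma~\ref{lem:stair} and continuity give $v+\Delta+V_a(v+\Delta)\le K$. Hence
\[
v+V_a(v)\le K-\Delta.
\]
Let $j=\lceil v/(2a)\rceil=O(S^{1/3})$. We choose a number of steps $n$, the step length $\ell=v/n$, a distance $d$ and an exponent $\chi$ as follows.
\[
\begin{array}{llll}
\text{(i) if }V_a(v)=\gamma j(a-b):&n=j,&d=a,&\chi=\ell+\gamma d-B;\\[2pt]
\text{(ii) otherwise, if }j\ge2:&n=j-1,&d=\ell/2,&\chi=\ell+\gamma d-B;\\[2pt]
\text{(iii) otherwise}:&n=1,&d=\ell/2,&\chi=\ell+\gamma d.
\end{array}
\]
In every case $n\chi=v+V_a(v)$ and $\ell\le2d$. In (i) and (ii) we have $d\ge a\ge t+1$. We also always have $d\le t+\ell$. In (i), this follows from $v>\Delta$ when $j=1$, and from $\ell>2a(j-1)/j\ge a$ when $j\ge2$.

The block has layers $l=0,\dots,n$. Layer $l$ contains $g^l$ candidates of depth $t+l\ell$, where $g=\lceil S^3e^\chi\rceil$. Layer $0$ is the leader, and layer $n$ has depth $t+v\ge L$. The size of the block is at most
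\[
2g^n\le2(2S^3)^ne^{K-\Delta}\le k/S^2,
\]
because $n\ln S=o(\Delta)$. So there are enough candidates for all blocks.

\paragraph{Each layer is controlled by the next.}
Let $l<n$, and let $i$ be a uniformly random member of layer $l$. Let $H$ consist of $i$ and layer $l+1$. Define $x'$ by giving every member of $H$ the depth $t+(l+1)\ell-d\ge0$. In cases (i) and (ii), also give depth $0$ to the leader of block $t+1$. Every depth changes by at most $d$, and $x_i'-x_i=\ell-d$. By Lemma~\ref{lem:move},
\[
\pi_i(x)\le e^{2C}e^{\ell+\gamma d}\,\pi_i(x').
\]
Condition on $H$ and on the roles of all candidates outside $H$. This determines $x'$ and leaves $i$ uniform in $H$. On $x'$, a hit from $H$ is returned with probability at most $\beta$ in cases (i) and (ii), by accuracy, and at most $1$ in case (iii). In all cases, $\Ex[\pi_i(x)]\le e^{2C+\chi}/g^{l+1}$. So a hit from layer $l$ is returned with expected probability at most $e^{2C+\chi}/g=O(S^{-3})$.

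There are $O(S^{4/3})$ layers in total. A hit of a candidate of depth less than $L$ is therefore returned with expected probability $o(1)$. Lemma~\ref{lem:delete}, applied to a suitable permutation, gives $\delta\ge e^{L^*-3\Delta}\delta_0/4$.
\end{proof}

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:stair}}

\begin{proof}
Write $K_j=K-2(j-1)b$ and
\[
L_j=b+K-\frac{\gamma-1/j}{C}K_j=(2j-1)b+\frac{2+1/j}{C}K_j.
\]
By \eqref{eq:Lstar}, $L^*$ is the minimum of $b+K$ and the numbers $L_j$ with $j>1/\gamma$. Only indices with $K_j>0$ can improve on $b+K$.

The pair $(b,K)$ is feasible and has sum $b+K$. If $K_j>0$, let $z=K_j/(jC)$, $a=b+z$ and $v=2(j-1)a+2z$. Then $V_a(v)=\gamma jz$, so $v+V_a(v)=K$ and $a+v=L_j$. Thus some feasible pair has sum $L^*$.

Conversely, let $(a,v)$ be feasible, with $2(j-1)a\le v\le2ja$. Put $z=a-b$ and $v_j=v-2(j-1)b$. Feasibility says that
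\[
v_j\ge2K_j/C\qquad\text{and}\qquad v_j+\gamma jz\ge K_j.
\]
If $\gamma j\le1$, the second inequality gives $v+z\ge K$, so $a+v\ge b+K$. Otherwise, average the two inequalities with weights $1-\frac1{\gamma j}$ and $\frac1{\gamma j}$. This gives $v_j+z\ge(2+1/j)K_j/C$, that is, $a+v\ge L_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:psi}}

\begin{proof}
Let $N\sim\Poi(\mu)$ and $\varphi(\mu)=\Ex[\omega(1+N)]$, so that $\psi(z)=T\varphi(\lambda z)$. The function $\omega$ is nondecreasing, with values in $(0,1]$. Since $V_a$ is $(\gamma/2)$-Lipschitz, $\omega(tn)\le t^\rho\omega(n)$ for $t\ge1$.

In particular, $\omega(n)\ge(1-\rho/n)\,\omega(n+1)$ for $n\ge1$. By (F4), $0\le\mu\,d\varphi/d\mu\le\rho\varphi$. This gives monotonicity and the first claim in (a). The second follows from $\Psi(z)=z\int_0^1\psi(uz)\,du\ge z\psi(z)\int_0^1u^\rho du$.

Next we show that
\begin{equation}\label{eq:smooth}
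\varphi(\mu)=\Theta(\omega(1+\mu)).
\end{equation}
This is an equality for $\mu=0$. For $\mu>0$, let $X=(1+N)/(1+\mu)$. Then
\[
(1+1/X)^{-\rho}\le\frac{\omega(1+N)}{\omega(1+\mu)}\le(1+X)^\rho.
\]
We have $\Ex[1/X]=(1+\mu)(1-e^{-\mu})/\mu\le2$, so the left side has expectation at least $3^{-\rho}$ by Jensen's inequality. We also have $\Ex[e^X]\le e\cdot\exp(\mu(e^{1/(1+\mu)}-1))\le e^e$. As $\rho\le\gamma/2$, the right side has expectation $O(1)$. This proves \eqref{eq:smooth}.

For $s\ge a/\theta$, inequality \eqref{eq:stair} gives $\omega(e^{2s}n)\le\beta e^{2\rho s}\omega(n)$. Since $1+e^{2s}\mu\le e^{2s}(1+\mu)$, part (b) follows from \eqref{eq:smooth}.

For (c), feasibility of $(a,v)$ gives $\omega(1)=e^{-V_a(v)}\le e^v/k$. Hence
\[
k\Psi(e^\Delta\zeta)\le\frac{kT}{S\lambda}\,\varphi(1)=O\big(ke^{-v/\theta}\omega(1)/S\big)=O(1/S).
\]
If $z\ge1/T$, then $\lambda z\ge e^{v/\theta}$, so $\omega(1+\lambda z)=1$ and $\psi(z)=\Omega(T)$. Since $e^{-a/\theta}/2=S^2/(2T)$, we get $\Psi(e^{-a/\theta}/2)=\Omega(S^2)$. Both claims in (c) follow for large $S$.
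\end{proof}

\end{document}
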